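\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathcal{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Nin}{\mathcal{N}^{+}}

\title{An Exact Threshold and a Square-Root Law for Secure Synchronization
of Heterogeneous Pulse-Coupled Oscillators under Rate-Limited Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much resilience a network of pulse-coupled oscillators loses when its frequencies differ. The normal oscillators have arbitrary initial phases and unknown frequencies in $[1,\rho]$, where $\rho>1$. They exchange anonymous pulses without delay or timing error. Any number of other nodes may misbehave, provided that false pulses arrive at rate at most $B$, counted per receiver or over the whole network. A protocol is safe if, under every such attack, the frequencies stay in the initial normal range and the firing rates stay below its maximum. For every digraph of normal nodes we give a threshold $B^*$, defined by frequency-weighted cuts. If $B<B^*$, a safe protocol that knows a bound on the network size, but not the graph, synchronizes phases and frequencies with probability arbitrarily close to one. If $B>B^*$, every safe protocol fails for some initial frequencies, even with full knowledge of the graph. Over strongly connected $r$-robust normal graphs, the worst-case threshold per receiver is exactly $\max\{\sqrt r,\,r/\rho\}$. For undirected graphs with connectivity $\kappa$ and minimum degree $d$, the network-wide threshold is $\min\{\kappa,\sqrt d\}$ once $\rho\ge\sqrt d$. The protocol establishes feasibility and is not efficient.
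\end{abstract}

\section{Introduction}\label{sec:intro}
Pulse-coupled oscillators (PCOs) were introduced as models of pacemaker cells and fireflies \cite{MS}. They are now used to synchronize wireless devices, because a pulse is cheap and needs no address. For the same reason, a pulse is easy to forge.

Most defenses concern identical oscillators. Wang and Wang \cite{WW} obtain synchronization from arbitrary phases when each node is linked to more than two thirds of the network. Iori and Ishii \cite{II} adapt the mean-subsequence reduced (MSR) algorithm \cite{DLPSW} to pulses on robust graphs \cite{LZKS}. Yu et al.\ \cite{YZYL} tolerate $O(\sqrt n)$ faults among $n$ fully connected anonymous nodes, allowing for delay and drift. Their square root comes from random-walk fluctuations and is unrelated to the one found here. Frequency correction has been studied without attacks \cite{Nis}, and under attacks on complete graphs with identifiable senders \cite{KL}.

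The closest work is that of Yan and Ishii \cite{YI}, who combine attacks with heterogeneous frequencies. On $(2f+1)$-robust graphs with at most $f$ misbehaving nodes per neighborhood, their algorithms either detect an attack or synchronize. The guarantee requires initial phases in a half circle and a frequency spread that is exponentially small in the network size. They observe that this is conservative and explore the tolerable spread by simulation. This leaves open whether heterogeneity only complicates the analysis or limits what any protocol can do.

We show that it imposes a limit, and we locate the limit for attacks of bounded pulse rate. Three effects are responsible.

1) Imitating an oscillator of frequency $\omega$ costs $\omega$ pulses per unit time. A fast neighbor is therefore stronger evidence than a slow one.

2) A node does not know its absolute frequency. A fast node with many slow neighbors must allow for the possibility that it is itself slow and that those neighbors are cheap forgeries.

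3) A slow node that has verified the presence of a faster normal node may safely speed up. It then becomes stronger evidence for others.

Our contributions are as follows.

1) For every digraph and frequency ratio $\rho$ we define a number $B^*$ that accounts for these effects. Below attack rate $B^*$, a safe anonymous protocol synchronizes from arbitrary phases with probability at least $1-\varepsilon$ (Theorem~\ref{thm:suff}). It uses one pulse per cycle and does not count simultaneous pulses.

2) Above $B^*$, every protocol that is safe against all attacks of the given rate fails for some initial frequencies (Theorem~\ref{thm:nec}). This holds even if the nodes know the graph and see the sender of each pulse.

3) We evaluate $B^*$ (Theorem~\ref{thm:val}). If $r$ denotes its value at $\rho=1$, then on strongly connected graphs heterogeneity can reduce it to $\max\{\sqrt r,r/\rho\}$ and no further. On $(2f+1)$-robust graphs, with $f$-local attackers that each fire at rate at most $\rho$, synchronization is possible whenever $\rho^2<1+1/f$, whatever the network size (Corollary~\ref{cor}).

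The protocol needs exact timing and a known bound on the number of normal nodes, and its constants are very large. We do not settle the critical case $B=B^*$. The scope of the impossibility result is discussed in Remark~\ref{rem:scope}.

Several tools are borrowed. Rescaling time to produce indistinguishable executions goes back to \cite{DHS,FLM}. Reasoning about all executions consistent with a node's history follows \cite{HM}, and the midpoint update follows \cite{DLPSW,WL}. That a resource advantage buys false identities was observed by Douceur \cite{Dou}. Our pulse patterns are an affine-invariant analogue of optical orthogonal codes \cite{CSW}.

Section~\ref{sec:pre} defines $B^*$, and Section~\ref{sec:form} states the problem. Sections~\ref{sec:alg} and~\ref{sec:nec} treat the two sides of the threshold. Section~\ref{sec:val} evaluates it, and Section~\ref{sec:con} concludes.

\section{Preliminaries: Frequency-Weighted Robustness}\label{sec:pre}
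Let $\HH$ be a digraph on a set $\R$ with $2\le|\R|\le N$. For $A\subseteq\R$, let $\Nin(A)$ be the set of nodes of $\HH$ with an edge to some node of $A$. Throughout, we fix $\sigma\in\{1,2,\dots,\infty\}$, which will be the number of receivers that share an attack budget.

For $\omega\in[1,\rho]^{\R}$, the \emph{inflow} of a nonempty set $L\subseteq\R$ is
\begin{equation}\label{eq:inflow}
I_\omega(L)\triangleq\frac{1}{\min_{i\in L}\omega_i}\;
\max_{A\subseteq L,\ |A|\le\sigma}\ \sum_{j\in\Nin(A)\setminus L}\omega_j .
\end{equation}
It is unchanged when $\omega$ is rescaled, and $I_\omega(\R)=0$. We write $I_1$ when $\omega\equiv1$, and set
\[
r\triangleq\min_{L_1,L_2}\max\{I_1(L_1),I_1(L_2)\},
\]
where $L_1,L_2$ are disjoint and nonempty. For $\sigma=1$, this is the largest $r$ for which $\HH$ is $r$-robust \cite{LZKS}. For $\sigma=\infty$, the inflow $I_1$ counts the in-neighbors of a whole set, as in the conditions for Byzantine consensus in \cite{TV}.

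\begin{definition}[Standoff]\label{def:stand}
A vector $\omega\in[1,\rho]^{\R}$ is a $b$-standoff if the following hold:
\begin{enumerate}
\item[(S1)] Every node $i$ lies in a set $L_i$ with $I_\omega(L_i)\le b$ and $\max_{j\in L_i}\omega_j=\omega_i$.
\item[(S2)] There are two disjoint nonempty sets of inflow at most $b$.
\end{enumerate}
The threshold $B^*=B^*(\HH,\rho)$ is the least $b$ for which a $b$-standoff exists.
\end{definition}

The vector $\omega\equiv1$ is an $r$-standoff, with $L_i=\R$. Hence $B^*\le r$, with equality at $\rho=1$. The minimum is attained by compactness.

A set of small inflow cannot rule out that everything it hears from outside is forged. Condition (S1) then says that no node can justify speeding up. Condition (S2) says that two groups can each dismiss the other.

\begin{lemma}\label{lem:sep}
Let $\omega$ be a $b$-standoff with $b<r$, scaled so that $\min_i\omega_i=1$. There are nonempty sets $L^-,L^+$ of inflow at most $b$ such that $\omega\equiv1$ on $L^-$ and $\omega>1$ on $L^+$.
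\end{lemma}
\begin{proof}
Take $L^-=L_i$ for a node with $\omega_i=1$. Any set $L$ containing a node of frequency $1$ has $I_1(L)\le I_\omega(L)$. As $b<r$, one of the two sets in (S2) contains no such node. Take it as $L^+$.
\end{proof}

\begin{lemma}\label{lem:meet}
Let $\omega\in[1,\rho]^{\R}$, $\gamma>0$ and $e^{\gamma}b<B^*$. Suppose that every node $i$ lies in a set of inflow at most $b$ on which $\omega\le e^{\gamma/N}\omega_i$. Then any two sets of inflow at most $b$ intersect.
\end{lemma}
\begin{proof}
Sort the numbers $\ln\omega_i$ and cut the list at every gap larger than $\gamma/N$. Let $\omega_i'$ be the smallest frequency in the group of $i$. Then $e^{-\gamma}\omega_i\le\omega_i'\le\omega_i$, so $I_{\omega'}\le e^\gamma I_\omega$. Moreover, $\omega_j\le e^{\gamma/N}\omega_i$ implies $\omega_j'\le\omega_i'$. Thus $\omega'$ satisfies (S1) with $e^\gamma b$ in place of $b$. Since $e^\gamma b<B^*$, it cannot also satisfy (S2) with this value.
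\end{proof}

\section{Problem Formulation}\label{sec:form}
The oscillators interact over a finite digraph $\mathcal G$. Its nodes are either normal or misbehaving. The normal nodes form the set $\R$, with $|\R|\le N$, and induce the subgraph $\HH$. A pulse of a normal node reaches all its out-neighbors instantly.

Normal node $i$ has an initial frequency $\omega_i(0)\in[1,\rho]$, where $\rho>1$. In the notation of \cite{YI}, $\rho=1+\delta(0)$. Its initial phase is arbitrary. It starts the protocol when its phase first reaches $1$, at a time $s_i\in[0,1]$, and it can read only the local clock $\omega_i(0)(t-s_i)$.

A \emph{protocol} determines the node's firing times and the ratio $\omega_i(t)/\omega_i(0)$. It does so from private random bits and the local times of the pulses heard so far. A node fires at most once per instant and finitely often in bounded time. The numbers $N$, $\rho$, $\sigma$ and the rate $B>0$ below are known to all nodes.

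\subsection{Attack model}
The adversary controls the misbehaving nodes. It observes the execution, may randomize, and may deliver each false pulse to any subset of the sender's out-neighbors. The number of misbehaving nodes is not restricted.

\begin{assumption}\label{ass}
For every set of at most $\sigma$ normal nodes and every time interval of length $t$, at most $Bt+3N$ false pulses are heard by some node of the set.
\end{assumption}

Suppose, for example, that each misbehaving node fires at most $\rho t+2$ times in any interval of length $t$, and let $f\le N$. An $f$-local attack, with at most $f$ misbehaving in-neighbors per normal node, satisfies Assumption~\ref{ass} with $\sigma=1$ and $B=f\rho$. An attack by $f$ nodes in total satisfies it with $\sigma=\infty$ and $B=f\rho$.

\subsection{Resilient synchronization}
Let $\underline\omega$ and $\bar\omega$ be the smallest and largest initial frequencies of the normal nodes. Let $\Delta(t)$ be the supremum, over normal nodes $i,j$ and firings of $i$ after time $t$, of the distance to the nearest firing of $j$.

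\begin{definition}[Safety and synchronization]\label{def:sync}
\leavevmode
\begin{enumerate}
\item A protocol is \emph{safe} on $\mathcal G$ if the following holds almost surely, for every choice of at most $N$ normal nodes, all initial states, and every attack satisfying Assumption~\ref{ass}. Each normal node keeps $\omega_i(t)\in[\underline\omega,\bar\omega]$ and fires at most $\bar\omega t+2$ times in any interval of length $t$.
\item An execution \emph{synchronizes} if the normal frequencies converge to a common limit $\omega^*$, the intervals between firings converge to $1/\omega^*$, and $\Delta(t)\to0$.
\end{enumerate}
\end{definition}

The frequency condition is the one guaranteed in \cite{YI}. We omit their half-circle condition because our initial phases are arbitrary. The limit on the number of firings prevents the normal nodes from simply outspending the attacker.

\section{Resilient Synchronization below the Threshold}\label{sec:alg}

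\subsection{Design of the resilient algorithm}
Each node describes what it has heard through small shifts of its firing times. From these descriptions it computes the values that no admissible attack could have faked. In a first stage, nodes speed up as far as this evidence allows. In a second stage, they move to midpoints.

\emph{Parameters.}
Fix $\varepsilon\in(0,1)$. There are finitely many digraphs on at most $N$ nodes. We may therefore fix $\gamma\in(0,1]$ such that $e^{3\gamma}B<B^*$ for each of them that has $B<B^*$. Put
\[
\zeta=\frac\gamma N,\qquad
E=\Big\lceil\frac{16N\ln^2\rho}{\zeta^2}\Big\rceil,\qquad
M=\lceil3\rho B\rceil,\qquad
\Lambda=\frac{3N+M(2+6N+2M)}{\gamma B}.
\]
The algorithm runs in epochs $k=0,1,\dots$. The numbers $X_k$ and $S_k$ below will bound the spreads of the log-frequencies and of the start times. Let $S_0=1$ and
\[
\begin{aligned}
X_k&=\ln\rho, & \xi_k&=\zeta/4, & S_{k+1}&=Y_k && (k<E),\\
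X_k&=\zeta(3/4)^{k-E}, & \xi_k&=X_k/4, & S_{k+1}&=Y_k/2+\xi_k && (k\ge E),
\end{aligned}
\]
where
\[
\begin{aligned}
T_k&=\lceil\rho\Lambda+\rho NS_k\rceil, &
n_h&=T_k\lceil8\rho^3\rceil^{h}\quad(0\le h\le N), &
Q_k&=\lceil2\rho\rceil n_N,\\
Y_k&=S_k+(Q_k+1)X_k, &
P_k&=Q_k+\min\{\tfrac12,2\rho Y_k\}, &
K_k&=2+2\rho NS_k .
\end{aligned}
\]
The dependence of $n_h$ on $k$ is suppressed. Finally, let $\eta_k=\xi_k/(N(K_k+2P_k))$, so that $2N\eta_k\le\xi_k\le\gamma$.

\emph{Frames, messages and streams.}
A \emph{frame} $(s,p)$ consists of a start time and a period $p>0$. In epoch $k$ we associate with it
\[
x=-\ln p,\qquad y=s+P_kp,
\]
which are its log-frequency and its proposed start for the next epoch. Node $i$ uses one frame $(s_i,p_i)$ per epoch, with $\omega_i=1/p_i$. Its $n$th \emph{cycle} is $[s_i+np_i,\,s_i+(n+1)p_i)$.

A \emph{message} of epoch $k$ is either a special blank message or has a level $h\in\{0,\dots,N\}$. It records $k$ and, if not blank, its level. A level-$0$ message contains a label from $\{1,\dots,\lceil N^2/\varepsilon\rceil\}$. A level-$(h+1)$ message contains a level-$h$ message and a finite set of \emph{reports}. Each report consists of a level-$h$ message and two integers.

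Each message $m$ of epoch $k$ has a fixed pattern $c_m(n)\in(0,2^{-k-1})$, $n\ge0$, supplied by Lemma~\ref{lem:code}. A \emph{stream} is a triple $(m,s,p)$. Its frequency is $1/p$, and its \emph{instants} are $s+p(n+c_m(n))$, $n\ge0$. The report on this stream from the frame $(s_i,p_i)$ is
\begin{equation}\label{eq:report}
\Big(m,\ \Big\lfloor\frac{s-s_i}{p_i\eta_k}\Big\rfloor,\
\Big\lfloor\frac{\ln(p/p_i)}{\eta_k}\Big\rfloor\Big).
\end{equation}

In each epoch, node $i$ builds messages $m_i^0,\dots,m_i^N$ as in Algorithm~\ref{alg}. It then considers the ways in which the last of them could have arisen.

\begin{definition}[Explanation]\label{def:expl}
An explanation for node $i$ consists of finite sets $A_0\supseteq\dots\supseteq A_N=\{i'\}$ of hypothetical normal nodes, a frame for each of these nodes, a level-$h$ message $\mu_j^h$ for each $j\in A_h$, and a finite set $\Sigma_j^h$ of streams for each $h<N$ and $j\in A_{h+1}$. A stream in $\Sigma_j^h$ is called \emph{forged} unless it has the message $\mu_l^h$ and the frame of some $l\in A_h$. We require the following:
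\begin{enumerate}
\item[(E1)] Node $i'$ has the frame of $i$, and $\mu_{i'}^N=m_i^N$.
\item[(E2)] The message $\mu_j^{h+1}$ consists of $\mu_j^h$ and the reports on $\Sigma_j^h$ from the frame of $j$.
\item[(E3)] For $A\subseteq A_{h+1}$ with $|A|\le\sigma$, the frequencies of the forged streams in $\bigcup_{j\in A}\Sigma_j^h$ sum to at most $e^\gamma B$ times the smallest frequency in $A_0$.
\end{enumerate}
For $z\in\{x,y\}$, define
\begin{equation}\label{eq:pm}
z_i^+=\inf\max_{j\in A_0}z_j,\qquad z_i^-=\sup\min_{j\in A_0}z_j,
\end{equation}
where the infimum and supremum range over all explanations for $i$.
\end{definition}

These conditions are invariant under a change of time origin and unit. Hence $x_i^\pm-x_i$ and $(y_i^\pm-y_i)/p_i$ are functions of $m_i^N$ alone, and the algorithm needs only the local clock.

\begin{algorithm}[h]
\caption{Resilient synchronization by frequency-weighted evidence}\label{alg}
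Node $i$ draws its label uniformly, once. Its first frame is $(s_i,1/\omega_i(0))$. In epoch $k$, let $m_i^0$ be the level-$0$ message with this label.
\begin{enumerate}
\item For $0\le h<N$, the cycles $n_h\le n<n_{h+1}$ form \emph{round} $h$. During round $h$, fire at the instants of the stream $(m_i^h,s_i,p_i)$. In the other cycles, use the blank message instead.
\item In round $h$, \emph{accept} each stream $(m,s,p)$ such that $m$ is a level-$h$ message of epoch $k$,
\[
|s-s_i|\le\rho S_kp_i,\qquad 1/\rho\le p/p_i\le\rho,
\]
and a pulse is heard at every instant of the stream in the \emph{window} $[s_i+3\rho n_hp_i,\ s_i+6\rho^2n_hp_i]$. Form $m_i^{h+1}$ from $m_i^h$ and the reports on the accepted streams.
\item At the end of round $N-1$, evaluate \eqref{eq:pm}. Start the next epoch at time $(y_i^-+y_i^+)/2$, and do not fire in a cycle that is cut short by this time. The next log-frequency is
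\[
\begin{cases}
x_i^+ & \text{if }k<E-1,\\
\text{the mean of }x_i^-\text{ over epochs }0,\dots,E-1 & \text{if }k=E-1,\\
(x_i^-+x_i^+)/2 & \text{if }k\ge E.
\end{cases}
\]
\end{enumerate}
\end{algorithm}

\subsection{Performance analysis}
We first construct the patterns and check the timing of the rounds.

\begin{lemma}\label{lem:code}
The patterns can be chosen so that two different streams share at most two instants.
\end{lemma}
\begin{proof}
There are countably many pairs $(m,n)$. Choose the points $n+c_m(n)$ one at a time, in increasing order within each pattern. We maintain that the ratios $(a_2-a_1)/(a_3-a_1)$ are pairwise distinct, over all patterns and all triples $a_1<a_2<a_3$ within a pattern.

A new point $a$ is the last point of each new triple. The functions $a\mapsto(a_2-a_1)/(a-a_1)$ are injective, and two different ones agree at most once. Only finitely many values of $a$ are therefore excluded.

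The ratios are invariant under increasing affine maps. Three common instants thus force the same message and the same three indices, and hence the same frame.
\end{proof}

\begin{lemma}\label{lem:time}
Consider normal nodes whose frames in epoch $k$ have periods in $[1/\rho,1]$ and starts within $T_k$ of a time $t_0$. For each $h<N$, each of their round-$h$ windows lies inside round $h$ of each of these nodes. The windows also contain a common interval of length $\Lambda$.
\end{lemma}
\begin{proof}
Measure time from $t_0$ in units of $n_h\ge T_k$. Each round begins by time $2$ and ends no earlier than $8\rho^2-1\ge6\rho^2+1$. Each window begins in $[2,3\rho+1]$ and ends in $[6\rho-1,6\rho^2+1]$. All windows therefore contain $[3\rho+1,3\rho+2]$, whose real length is $n_h\ge\Lambda$.
\end{proof}

The next lemma shows that the actual execution always yields an explanation. It needs no condition on the graph or on the labels.

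\begin{lemma}\label{lem:safe}
Under Assumption~\ref{ass}, every update in Algorithm~\ref{alg} is well defined and satisfies
\begin{equation}\label{eq:hull}
\min_j z_j\le z_i^-\le z_i\le z_i^+\le\max_jz_j,\qquad z\in\{x,y\}.
\end{equation}
Here all values refer to the same epoch, and $j$ ranges over the normal nodes that have begun that epoch. The algorithm is safe on every digraph.
\end{lemma}
\begin{proof}
We use induction over the updates in time order. The hypothesis is that all frequencies chosen so far lie in $[\underline\omega,\bar\omega]$, and that each stretch of time scheduled so far for a single stream lasts at least $\Lambda$. The rounds and the initial blank stretch of an epoch have this length automatically, since $T_k/\rho\ge\Lambda$.

Consider the update of $i$ in epoch $k$, and put $A_N=\{i\}$. Obtain $A_h$ from $A_{h+1}$ by adding every normal node whose round-$h$ stream of epoch $k$ was accepted by a node of $A_{h+1}$. By Step 2, all nodes of $A_0$ start the epoch within $\rho NS_k\le T_k$ of $s_i$. In particular they have begun it, and Lemma~\ref{lem:time} applies to them. Give them their actual frames, messages and accepted streams. Then (E1) and (E2) hold.

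For (E3), fix $A\subseteq A_{h+1}$ with $|A|\le\sigma$. Let $J$ be an interval of length $\Lambda$ inside all round-$h$ windows of $A$. Take any $q\le M$ distinct forged streams accepted by nodes of $A$, with frequencies $\nu_1,\dots,\nu_q$.

The $l$th stream starts before $J$, so it has at least $\nu_l\Lambda-2$ instants in $J$. At each of them, some node of $A$ hears a pulse. The normal nodes use at most $3N$ streams during $J$, and a forged stream differs from all of these. By Lemma~\ref{lem:code}, at most $6N+2M$ of its instants are shared with a normal stream or with another of the $q$ streams. Each remaining instant requires its own false pulse. Assumption~\ref{ass} gives
\[
\Lambda\sum_{l=1}^q\nu_l-M(2+6N+2M)\le B\Lambda+3N,
\qquad\text{so}\qquad
\sum_{l=1}^q\nu_l\le(1+\gamma)B .
\]
Every accepted stream has frequency at least $1/\rho$, and $M/\rho\ge3B$. Hence $q=M$ is impossible, and the bound applies to the whole set of forged streams. Since normal frequencies are at least $1$, (E3) follows.

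This explanation proves the outer inequalities in \eqref{eq:hull}. The inner ones follow from (E1). The new log-frequency is a convex combination of numbers in $[\ln\underline\omega,\ln\bar\omega]$. Also,
\[
y_i^-\ge s_i-T_k+P_k/\rho\ge s_i+n_N+T_k,
\]
while the last round ends by $s_i+n_N$. The final blank stretch thus lasts at least $\Lambda$, which completes the induction.

Each pulse of a normal node lies in its own cycle. These cycles are disjoint and have length at least $1/\bar\omega$. This gives the bound of $\bar\omega t+2$ firings.
\end{proof}

We now show that a node can be kept ignorant only by a set of small inflow. Call $L\subseteq\R$ \emph{thin} in epoch $k$ if $I_\omega(L)\le e^{2\gamma}B$, where $\omega$ is the vector of frequencies in that epoch.

\begin{lemma}\label{lem:thin}
Suppose that Assumption~\ref{ass} holds, that the normal labels are distinct, and that the starts of epoch $k$ have spread at most $S_k$. For each $i\in\R$ and $z\in\{x,y\}$, there are thin sets $L$ and $L'$, both containing $i$, such that
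\[
\max_{j\in L}z_j\le z_i^++\xi_k,\qquad \min_{j\in L'}z_j\ge z_i^--\xi_k .
\]
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:time} and~\ref{lem:safe}, in every round each normal node accepts the streams of all its normal in-neighbors.

Write $\eta=\eta_k$. Call a frame $(s',p')$ \emph{$u$-close} to the frame $(s,p)$ of a normal node if
\[
|\ln p-\ln p'|\le u\eta,\qquad |s-s'|\le uK_k\eta .
\]
For $u\le N$, this implies $p'\le2$ and $|p-p'|\le2N\eta$. The $x$-values of the two frames then differ by at most $\xi_k$, and so do their $y$-values.

Suppose that a frame is $u$-close to that of $j$, with $u<N$. Suppose also that its report on some stream equals the report of $j$ on the stream of a normal in-neighbor $l$. Then the frame of that stream is $(u+1)$-close to the frame of $l$. Indeed, by \eqref{eq:report}, the error in log-period grows by at most $\eta$, and the error in start time grows by at most $2\eta+2N\eta\cdot\rho S_k=K_k\eta$.

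Fix any explanation for $i$. Let $W_h$ be the set of $j\in\R$ that have a \emph{partner} in $A_h$. By this we mean a node $j'\in A_h$ with $\mu_{j'}^h=m_j^h$ whose frame is $(N-h)$-close to that of $j$. By (E1), $i\in W_N$. Each message contains its predecessor, so $W_{h+1}\subseteq W_h$. These are $N+1$ nested nonempty subsets of $\R$. Hence $W_h=W_{h+1}$ for some $h<N$, and we call this set $W$.

We claim that $W$ is thin. Let $A\subseteq W$ with $|A|\le\sigma$, and choose a partner $j'\in A_{h+1}$ for each $j\in A$. Let $l\in\R\setminus W$ be an in-neighbor of some $j\in A$. The message $m_j^{h+1}=\mu_{j'}^{h+1}$ contains the report of $j$ on $l$. By (E2), $\Sigma_{j'}^h$ contains a stream with message $m_l^h$ whose frame is $(N-h)$-close to that of $l$. This stream is forged, since otherwise $l\in W_h=W$. Different nodes $l$ give different streams, because their labels differ. By (E3),
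\[
e^{-N\eta}\sum_{l\in\Nin(A)\setminus W}\omega_l
\ \le\ e^{\gamma}B\,e^{N\eta}\min_{j\in W}\omega_j .
\]
Since $2N\eta\le\gamma$, the claim follows.

Every node of $W$ has a partner in $A_0$. Therefore $\max_Wz\le\max_{A_0}z+\xi_k$ and $\min_Wz\ge\min_{A_0}z-\xi_k$. There are only finitely many possible sets $W$, so we may pass to the infimum and the supremum in \eqref{eq:pm}.
\end{proof}

These lemmas give the first main result.

\begin{theorem}\label{thm:suff}
Algorithm~\ref{alg} is safe on every digraph. If Assumption~\ref{ass} holds and $B<B^*(\HH,\rho)$, then it synchronizes with probability at least $1-\varepsilon$, from all initial phases and all initial frequencies in $[1,\rho]$. The convergence is exponential in time.
\end{theorem}
\begin{proof}
Safety is Lemma~\ref{lem:safe}. The normal labels are distinct with probability at least $1-\varepsilon$, and we assume that they are. We prove by induction that, in epoch $k$, the log-frequencies have spread at most $X_k$ and the starts have spread at most $S_k$. This holds for $k=0$. Since $|p_i-p_j|\le|x_i-x_j|$, it implies that the values $y_i$ have spread at most $Y_k$.

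If any two thin sets intersect in epoch $k$, then Lemma~\ref{lem:thin} gives
\begin{equation}\label{eq:overlap}
z_j^-\le z_i^++2\xi_k\qquad\text{for all }i,j\in\R,\ z\in\{x,y\}.
\end{equation}

\emph{Stage I: $k<E$.}
By \eqref{eq:hull}, the next starts have spread at most $Y_k=S_{k+1}$. Safety bounds the spread of the log-frequencies by $\ln\rho$. It remains to establish the bound $X_E=\zeta$.

Write $\xi=\zeta/4$. Call an epoch $k<E$ \emph{quiet} if $x_i^+\le x_i+\xi$ for every $i$. For each node, the nonnegative increments $x_i^+-x_i$ telescope over these epochs to at most $\ln\rho$. So at most $N\ln\rho/\xi$ epochs are not quiet.

In a quiet epoch, Lemma~\ref{lem:thin} places every $i$ in a thin set on which $x\le x_i+2\xi\le x_i+\gamma/N$. Lemma~\ref{lem:meet}, with $b=e^{2\gamma}B$, shows that any two thin sets intersect. Applying \eqref{eq:overlap} to a slowest node $i$, and using \eqref{eq:hull}, we get
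\[
\min_l x_l\le x_j^-\le\min_lx_l+3\xi\qquad\text{for every }j\in\R .
\]
In the other epochs, the values $x_j^-$ have spread at most $\ln\rho$. Their means over the $E$ epochs therefore have spread at most
\[
3\xi+\frac{N\ln^2\rho}{\xi E}\le4\xi=X_E .
\]

\emph{Stage II: $k\ge E$.}
Now $X_k\le\gamma/N$, so the set $\R$ satisfies the hypothesis of Lemma~\ref{lem:meet} for every node. Thus \eqref{eq:overlap} holds, and
\[
\frac{z_j^-+z_j^+}{2}-\frac{z_i^-+z_i^+}{2}
=\frac{z_j^+-z_i^-}{2}+\frac{z_j^--z_i^+}{2}
\le\frac{\max_l z_l-\min_l z_l}{2}+\xi_k .
\]
For $z=x$ this is at most $X_{k+1}$, and for $z=y$ it is at most $S_{k+1}$. The induction is complete.

\emph{Convergence.}
Since $Q_k=O(1+S_k)$, there is a constant $C$ such that
\[
S_{k+1}\le(\tfrac12+CX_k)S_k+CX_k\qquad(k\ge E).
\]
Eventually $CX_k\le1/8$. Hence $S_k$ and $Y_k$ are $O((3/4)^k)$, and the epoch lengths are bounded. From epoch $E$ on, the frequency ranges are nested, so the frequencies converge exponentially to a common limit.

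For large $k$ we have $2\rho Y_k\le1/2$. The next start of node $i$ lies within $Y_k$ of $y_i$. Measured in its own periods, its epoch therefore has length in $[Q_k+\rho Y_k,\ Q_k+3\rho Y_k]$. So every normal node fires exactly $Q_k$ times in epoch $k$, and corresponding firings differ by at most $Y_k+2^{-k}$. Every interval between firings, including the one between epochs, differs from $p_i$ by at most $3\rho Y_k+2^{-k}$. This proves the theorem.
\end{proof}

\begin{remark}
Randomness is used only to make the labels distinct. With preassigned distinct labels, the algorithm is deterministic. Labels are not authenticated, and the adversary may copy them.
\end{remark}

\section{Impossibility above the Threshold}\label{sec:nec}
For the converse we allow stronger protocols. Each node may know $\mathcal G$ and its own position in it, and may see the sender of every pulse.

\begin{theorem}\label{thm:nec}
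Let $\rho>1$ and $B>B^*(\HH,\rho)$. There are initial frequencies in $[1,\rho]$ from which every protocol that is safe on $\mathcal G$, in the sense of Definition~\ref{def:sync}, almost surely fails to synchronize. This happens with equal initial phases and with all misbehaving nodes silent.
\end{theorem}
\begin{proof}
We first find a $B$-standoff $\omega$ and sets $L^-,L^+$ of inflow at most $B$, with $\omega\equiv1$ on $L^-$ and $\omega>1$ on $L^+$. If $B^*<r$, Lemma~\ref{lem:sep} provides them. If $B^*=r$, take a pair $L^-,L^+$ that attains $r$, and choose $\theta\in(1,\rho]$ with $\theta r\le B$. Put $\omega=1$ on $L^-$ and $\omega=\theta$ elsewhere. Both inflows are at most $B$. Condition (S1) holds with $L_i=L^-$ for $i\in L^-$ and $L_i=\R$ otherwise.

In the \emph{reference execution}, the nodes of $\R$ start at time $0$ with frequencies $\omega$, and all other nodes are silent. Let $\tau\le\infty$ be the first time at which some node $j$ has fired more than $\omega_jt+2$ times in an interval of some length $t$. Up to and including time $\tau$, each node $j$ fires at most $\omega_jt+3$ times in any interval of length $t$.

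For a set $L$ of inflow at most $B$, we define a second execution $\mathcal X_L$ on the same graph. Let $a=\min_{j\in L}\omega_j$. Only the nodes of $L$ are normal. They start at time $0$ with frequencies $\omega_j/a\in[1,\rho]$. Each $j\in\R\setminus L$ misbehaves by running the protocol on a clock of rate $\omega_j/a$. The nodes outside $\R$ remain silent.

With the same random bits, every node has the same local history as in the reference execution, with real time stretched by the factor $a$. The adversary can recognize the time $a\tau$, and it stops all false pulses after that time.

This attack satisfies Assumption~\ref{ass}. Indeed, for $A\subseteq L$ with $|A|\le\sigma$, the number of false pulses heard by $A$ in an interval of length $t$ is at most
\[
\sum_{j\in\Nin(A)\setminus L}\Big(\frac{\omega_jt}{a}+3\Big)\le I_\omega(L)\,t+3N\le Bt+3N .
\]

Apply safety to $\mathcal X_{L_j}$, where $L_j$ is given by (S1). The largest normal frequency there is $\omega_j/a$. Translating back to the reference execution, node $j$ almost surely respects the bound $\omega_jt+2$ up to and including time $\tau$. This holds for every $j$, so $\tau=\infty$ almost surely.

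Consequently, $\mathcal X_{L^-}$ and $\mathcal X_{L^+}$ agree with the reference execution forever, up to their time scales. Apply safety to these two executions. In the reference execution, the nodes of $L^-$ must keep frequency $1$, while those of $L^+$ keep frequencies at least $\min_{j\in L^+}\omega_j>1$. There is no common limit.
\end{proof}

\begin{remark}\label{rem:scope}
The attack in $\mathcal X_L$ may corrupt many nodes, as Assumption~\ref{ass} permits. For anonymous protocols that know neither the graph nor the in-degrees, this number is immaterial. For instance, with $\sigma=1$ and $B=f\rho$, each normal node could receive the same pulses from $f$ neighbors of its own that take turns, each at long-run rate at most $\rho$. Theorem~\ref{thm:nec} does not cover protocols whose safety relies on both a known in-degree and a bound on the number of misbehaving neighbors, such as those of \cite{II,YI}.
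\end{remark}

\section{Evaluation of the Threshold and Examples}\label{sec:val}
We now express $B^*$ through familiar graph parameters. Write $\Gamma(U)=\Nin(U)\setminus U$.

\begin{theorem}\label{thm:val}
Let $\rho\ge1$, and let $\HH$ have minimum in-degree $d\ge1$.
\begin{enumerate}
\item For every $\sigma$, we have $r/\rho\le B^*\le\min\{r,\max\{\sqrt d,\,d/\rho\}\}$.
\item If $\HH$ is strongly connected, then $B^*\ge\max\{\sqrt r,\,r/\rho\}$. Equality holds whenever $r=d$.
\item Let $\sigma=\infty$, and let $\HH$ be undirected and connected, with vertex connectivity $\kappa$. Then
\begin{equation}\label{eq:und}
B^*=\min\Big\{\kappa,\ \min_{\varnothing\ne U\subsetneq\R}\ \min_{1\le a\le\rho}
\max\{a|U|,\ |\Gamma(U)|/a\}\Big\}.
\end{equation}
In particular, $B^*=\min\{\kappa,\sqrt d\}$ if $\rho\ge\sqrt d$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use one construction twice. Give frequency $a\in[1,\rho]$ to a nonempty proper subset $U$, and frequency $1$ to the other nodes. Take $L_i=\R$ for $i\in U$ and $L_i=\R\setminus U$ otherwise. Together with the pair $U,\R\setminus U$, this shows that
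\begin{equation}\label{eq:two}
B^*\le\max\{a|U|,\ |\Gamma(U)|/a\}.
\end{equation}

1) The lower bound follows from $I_\omega\ge I_1/\rho$. We have already seen that $B^*\le r$. For the remaining bound, apply \eqref{eq:two} to a single node of in-degree $d$, with $a=\min\{\sqrt d,\rho\}$.

2) Strong connectivity gives $r\ge1$. Suppose that there is a $b$-standoff with $b<\sqrt r$. Scale it and take $L^\pm$ as in Lemma~\ref{lem:sep}. The set $L^-$ has an in-neighbor outside it, so $1\le I_1(L^-)\le b<r$.

Let $L$ be any set of inflow at most $b$ on which $\omega>1$. It is disjoint from $L^-$, so $I_1(L)\ge r$. Therefore
\begin{equation}\label{eq:gap}
\min_{j\in L}\omega_j\ge r/b>b .
\end{equation}
The set $Z=\{j:\omega_j\le b\}$ thus contains $L^-$ and misses $L^+$.

Let $j\in Z$. By \eqref{eq:gap}, the set $L_j$ contains a node of frequency $1$. An in-neighbor of $j$ inside $L_j$ has frequency at most $\omega_j\le b$. One outside $L_j$ has frequency at most $I_\omega(L_j)\le b$. So no edge enters $Z$, which contradicts strong connectivity. Hence $B^*\ge\sqrt r$, and the remaining claims follow from part 1.

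3) If $\HH$ is not complete, two components left by a minimum vertex cut show that $B^*\le r\le\kappa$. If it is complete, then $B^*\le d=\kappa$. With \eqref{eq:two}, this gives one inequality in \eqref{eq:und}.

For the other, suppose that $b=B^*<\kappa$. Any nonempty $L$ with $|\Gamma(L)|\le b$ then satisfies $L\cup\Gamma(L)=\R$.

If $b=r$, take a pair $L_1,L_2$ that attains $r$. Then $L_2\subseteq\Gamma(L_1)$, so $U=L_2$ and $a=1$ give a value at most $b$.

If $b<r$, take $L^\pm$ from Lemma~\ref{lem:sep}, and let $U=L^+$ and $a=\min_{j\in U}\omega_j$. Then $U\subseteq\Gamma(L^-)$. Hence $a|U|\le I_\omega(L^-)\le b$ and $|\Gamma(U)|/a\le I_\omega(U)\le b$. This proves \eqref{eq:und}.

Finally, $|U|$ and $|\Gamma(U)|$ are positive integers with sum at least $d+1$, so their product is at least $d$. Each maximum in \eqref{eq:und} is therefore at least $\sqrt d$. When $\rho\ge\sqrt d$, a single node of degree $d$ attains this value.
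\end{proof}

Part 2 is sharp for every value of $r$ and every $\sigma$. Let $\mathcal G_q$ be a complete graph on $2q$ nodes, with one more node $v$ joined in both directions to $q$ of them. Of two disjoint nonempty sets, either one is $\{v\}$, or both meet the clique and one contains at most $q$ of its nodes. In both cases some node has at least $q$ neighbors outside its set. Thus $\mathcal G_q$ is $q$-robust, and it has $r=d=q$.

We can now return to the graphs considered in \cite{YI}.

\begin{corollary}\label{cor}
Let $f\ge1$, $\sigma=1$ and $B=f\rho$.
\begin{enumerate}
\item Let $\mathcal G$ be $(2f+1)$-robust. Suppose that the attack is $f$-local and that each misbehaving node fires at most $\rho t+2$ times in any interval of length $t$. If $\rho^2<1+1/f$, then Algorithm~\ref{alg} synchronizes from arbitrary phases with probability at least $1-\varepsilon$.
\item If $\rho^2>1+1/f$, there is a $(2f+1)$-robust graph with $f$ silent nodes on which every protocol that is safe in the sense of Definition~\ref{def:sync} fails for some initial frequencies.
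\end{enumerate}
\end{corollary}
\begin{proof}
Deleting the misbehaving nodes removes at most $f$ in-neighbors of each normal node. So $\HH$ is $(f+1)$-robust, and in the first case $B^*\ge(f+1)/\rho>f\rho$. Theorem~\ref{thm:suff} applies.

For the second case, take $\mathcal G_{2f+1}$ and silence $f$ neighbors of $v$. Then $d=f+1$, so $B^*\le\max\{\sqrt{f+1},(f+1)/\rho\}<f\rho$. Theorem~\ref{thm:nec} applies.
\end{proof}

\emph{Example 1 (complete graphs).}
If $\HH$ is complete on $n$ nodes, inflows do not depend on $\sigma$, so \eqref{eq:und} holds for every $\sigma$. It gives
\[
\frac{n}{\rho+1/\rho}\le B^*\le\frac{n}{\rho+1/\rho}+\rho .
\]
For the lower bound, note that $a|U|\le b$ and $(n-|U|)/a\le b$ imply $n\le b(a+1/a)$. For the upper bound, take $a=\rho$ and $|U|=\lceil n/(1+\rho^2)\rceil$. The exact values for $n=101$ are as follows.
\[
\begin{array}{c|ccccc}
\rho & 1 & 2 & 3 & 5 & \ge10\\ \hline
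B^* & 51 & 81/2 & 91/3 & 98/5 & 10
\end{array}
\]

\emph{Example 2 (the role of speeding up).}
Let $\HH$ be the $16$-dimensional hypercube, with $\sigma=\infty$ and $\rho=100$. Here $\kappa=d=16$, so $B^*=4$. Give frequency $100$ to two nonadjacent nodes and frequency $1$ to all others. Each fast node on its own has inflow $0.16$. At these frequencies, an attack of rate $0.16$ could therefore account for everything that either of them hears. The network nevertheless tolerates every rate below $4$, because (S1) fails and slow nodes can safely speed up. This is the purpose of Stage I.

\section{Conclusion}\label{sec:con}
For attacks of bounded pulse rate and exact timing, we have determined on every digraph the rate at which safe synchronization of heterogeneous PCOs becomes impossible. The threshold is a cut condition in which each neighbor is weighted by its frequency. Under a per-receiver budget, heterogeneity can reduce the resilience of a strongly connected graph of robustness $r$ from $r$ to $\sqrt r$, but no further. It remains open whether an efficient protocol reaches the same threshold, how delays and timing noise affect it, and how it changes when nodes know both their in-degree and a bound on the number of misbehaving neighbors.

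\end{document}
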